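\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
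\newcommand{\R}{\mathbb R}
\newcommand{\bbS}{\mathbb S}
\newcommand{\eps}{\varepsilon}
\newcommand{\weak}{\rightharpoonup}
\newcommand{\ip}[2]{\langle #1\,|\,#2\rangle}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\diag}{diag}

\title{Forward-backward splitting with an indefinite metric:\\ Sharp analysis and applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the generalized forward-backward splitting (G-FBS) operator $(\cA+\cQ)^{-1}(\cQ-\cB)$ for a self-adjoint metric $\cQ$ of arbitrary sign. Let $\cA$ be maximally monotone, $\cB$ be $\beta^{-1}$-cocoercive, $\cQ\succeq\nu\cI$ with $\nu\in\R$, and $(\cA+\cQ)^{-1}$ be $L$-Lipschitz continuous. We prove that the iterates converge weakly to a zero of $\cA+\cB$, if there is one, whenever $(2\beta-3\nu)L<1$, and that this threshold is sharp. Thus the metric need not be positive semi-definite, and the forward operator may act on its kernel. For every fixed $\cA$ and $\cQ\succeq0$ in finite dimension, the best constant $L$ determines the largest admissible $\beta$ within a factor of $8$. An operator form of the condition shows that the constant $3/4$, found separately for several primal-dual algorithms, is a general property of monotone resolvents. It also gives a step size rule for sequential splitting schemes with any number of blocks.
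\end{abstract}

\section{Introduction}

\subsection{Forward-backward splitting with a general metric}
Consider the inclusion
\begin{equation}\label{inclusion}
0\in(\cA+\cB)x^\star
\end{equation}
in a real Hilbert space $\cH$, where $\cA$ is set-valued and monotone, and $\cB$ is $\beta^{-1}$-cocoercive ($\beta=0$ means $\cB=0$). Given a bounded self-adjoint operator $\cQ$, called the metric, the G-FBS algorithm reads
\begin{equation}\label{gfbs}
x^{k+1}\in\cT x^k,\qquad \cT=(\cA+\cQ)^{-1}(\cQ-\cB).
\end{equation}
Suitable choices of $(\cA,\cB,\cQ)$ give the proximal point algorithm (PPA), the augmented Lagrangian method (ALM), the alternating direction method of multipliers (ADMM), Douglas--Rachford splitting (DRS) and many primal-dual methods \cite{xue,bcln}.

The general theory of \eqref{gfbs} uses $\|\cdot\|_\cQ$ as a distance. If $\cQ\succeq\nu\cI$ with $\nu>0$, the iterates converge for $\beta<2\nu$ \cite{cv}. Xue \cite{xue} treated degenerate, i.e., positive semi-definite, metrics under the additional condition $\ran\cB\subseteq\ran\cQ$. This condition is restrictive: the splitting algorithms with a degenerate metric listed in \cite{xue} all have $\cB=0$. For $\cB=0$, Bredies, Chenchene, Lorenz and Naldi \cite{bcln} proved convergence of the full sequence when $(\cA+\cQ)^{-1}$ is Lipschitz continuous. The recent works \cite{lrs,alcantara} refine the degenerate theory, and they also keep $\cQ\succeq0$.

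Several particular algorithms are known to converge after their metric has become indefinite. The proximal weight of the linearized ALM \cite{hmy_alm} and of the linearized ADMM \cite{hmy_admm} can be multiplied by any factor above $3/4$. The bound on the product of step sizes can be multiplied by $4/3$ in the Chambolle--Pock algorithm and some of its relatives \cite{zli_yan,hmxy,yli_yan,bug}. Each proof uses the block structure of the algorithm at hand, and it is observed in \cite{bug} that the standard preconditioned PPA analysis does not reach this range. Indefinite proximal terms can also be compensated by curvature of the objective \cite{lst}; see also \cite{jch} for an indefinite PPA. Curvature does not explain the constant $3/4$, which persists when $\cA$ is skew.

What, then, governs the convergence of \eqref{gfbs}, if it is not the sign of $\cQ$? We show that the missing quantity is the Lipschitz constant $L$ of $(\cA+\cQ)^{-1}$. If $\cQ\succeq\nu\cI$, where $\nu$ is positive, zero or negative, the sharp convergence condition is
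\begin{equation}\label{law}
(2\beta-3\nu)\,L<1 .
\end{equation}
No block structure and no strong monotonicity are assumed. More generally, we replace $\beta\cI$ by an operator $\Sigma$, and $L^{-1}\cI$ by an operator $\cW$ which we call a \emph{gauge}. Then \eqref{law} becomes the pair of inequalities $\Sigma\prec2\cW$ and $2\Sigma\prec\cW+3\cQ$. Table \ref{table} shows how known conditions arise from different gauges.

\begin{table}[ht]
\centering\small
\caption{Known convergence conditions and the gauges that produce them}\label{table}
\begin{tabular}{|l|l|l|l|}
\hline
algorithm & metric & gauge & condition\\ \hline
metric FBS \cite{cv} & definite & $\cQ$ & $\beta<2\nu$\\
degenerate G-FBS \cite{xue} & degenerate & $\cQ$ & $\ran\cB\subseteq\ran\cQ$, $\beta<2\nu$ on $\ran\cQ$\\
degenerate PPA \cite{bcln} & degenerate & $L^{-1}\cI$ & $L<\infty$\\
Chambolle--Pock \cite{hmxy,yli_yan,bug} & indefinite & block diagonal & $\tau\sigma\|K\|^2<4/3$\\
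linearized ADMM \cite{hmy_admm} & indefinite & block diagonal & weight factor $>3/4$\\ \hline
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We prove a contraction-type estimate for $\cT$ that holds for metrics of any sign (Theorem \ref{t_gain}). The proof compares two resolvent values with a third point of the graph of $\cA$, which the algorithm does not compute.

\item We deduce weak convergence of \eqref{gfbs} without $\cQ\succeq0$, without $\ran\cB\subseteq\ran\cQ$, and without closedness of $\ran\cQ$ (Theorem \ref{t_main}, Corollary \ref{c_scalar}). Theorem \ref{t_rate} gives a pointwise rate.

\item We show that \eqref{law} is sharp for all parameter values (Proposition \ref{p_sharp}). We also prove a converse for individual pairs $(\cA,\cQ)$ with $\cQ\succeq0$ in finite dimension: every forward operator is admissible if $\beta L<1/2$, and some forward operator produces a cycle if $\beta L>4$ (Theorem \ref{t_converse}).

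\item We obtain one step size rule for sequential splitting schemes, which allows larger steps and coupled forward terms in any number of blocks (Theorem \ref{t_seq}).
\end{itemize}

\subsection{Notations and definitions}
Standard facts on monotone operators, including Minty's theorem and Kirszbraun's extension theorem, are taken from \cite{bc}. We write $\bbS$, $\bbS_+$ and $\bbS_{++}$ for the bounded linear operators that are, respectively, self-adjoint, positive semi-definite and strongly positive. The adjoint is denoted by $\top$. For every $\cQ\in\bbS$ we set $\|x\|_\cQ^2:=\ip{\cQ x}{x}$. This number may be negative, and we take its square root only if $\cQ\in\bbS_+$. A set-valued operator is called \emph{bijective} if its inverse is single-valued and everywhere defined.

\begin{definition}\label{d_gauge}
Let $\Sigma,\cW\in\bbS_+$.
\begin{itemize}
\item[(i)] $\cB$ is \emph{$\Sigma$-cocoercive} if $\cB=\sqrt\Sigma\,\cF\sqrt\Sigma$ for a firmly nonexpansive $\cF:\cH\to\cH$.
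\item[(ii)] $\cW$ is a \emph{gauge} of $(\cA,\cQ)$ if, for all $x,x',p,f\in\cH$,
\[
p\in(\cA+\cQ)x,\quad p+\sqrt\cW f\in(\cA+\cQ)x'\quad\Longrightarrow\quad\|x'-x\|_\cW\le\|f\| .
\]
\end{itemize}
\end{definition}

For $\Sigma=\beta\cI$, item (i) is the usual $\beta^{-1}$-cocoercivity. For $\cW=L^{-1}\cI$, item (ii) says that $(\cA+\cQ)^{-1}$ is $L$-Lipschitz continuous. A singular gauge asks for this property only in some of the variables.

\section{The basic estimates under indefinite setting}

\subsection{Assumptions and basic results}

\begin{assumption}[Indefinite setting]\label{a_1}
Let $\cQ\in\bbS$ and $\Sigma,\cW\in\bbS_+$.
\begin{itemize}
\item[(i)] $\cA$ is monotone, and $\zer(\cA+\cB)\ne\emptyset$;
\item[(ii)] $\cB$ is $\Sigma$-cocoercive;
\item[(iii)] $\cW$ is a gauge of $(\cA,\cQ)$;
\item[(iv)] there is $\eps\in\,]0,1[$ such that
\begin{equation}\label{oplaw}
\Sigma\preceq2(1-\eps)\cW,\qquad 2\Sigma\preceq(1-\eps)\cW+3\cQ ;
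\end{equation}
\item[(v)] $\cV:=\overline{\ran(\cQ+\cW)}\subseteq\ran(\cA+\cQ)$.
\end{itemize}
\end{assumption}

Throughout, $\cP$ is the orthogonal projection onto $\cV$, and
\[
\cS:=\cQ+\cW,\qquad\cG:=\cQ-\tfrac12\Sigma .
\]

\begin{remark}
(i) If $\cQ\succeq0$, then $\cQ$ is itself a gauge, because monotonicity of $\cA$ gives $\|x'-x\|_\cQ^2\le\ip{f}{\sqrt\cQ(x'-x)}$. With this choice, \eqref{oplaw} reduces to $\Sigma\preceq2(1-\eps)\cQ$.

(ii) In the setting of \cite{xue}, $\ran\cQ$ is closed, $\cQ\succeq\nu\cP$, and $\ran\cB\subseteq\ran\cQ$. Cocoercivity then implies $\cB=\cP\cB\cP$. We may take $\cW=\cQ$ and $\Sigma=\beta\cP$, and \eqref{oplaw} holds for $\beta<2\nu$. Item (v) becomes $\ran\cQ\subseteq\ran(\cA+\cQ)$. It takes the place of the weaker condition $\ran(\cQ-\cB)\subseteq\ran(\cA+\cQ)$ in \cite{xue}, and the two agree for $\cB=0$.
\end{remark}

\begin{fact}\label{f_1}
Under Assumption \ref{a_1}, we have:
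\begin{itemize}
\item[(i)] $\cQ\succeq-\frac13\cW$, $\cW\preceq\frac32\cS$, $\Sigma\preceq\frac32\cS$ and $-\cS\preceq\cQ\preceq\cS$;
\item[(ii)] $\cQ$, $\cW$ and $\Sigma$ vanish on $\ker\cS=\cV^\perp$, the ranges of $\cQ$, $\sqrt\cW$ and $\cB$ lie in $\cV$, and $\cT x\neq\emptyset$ for all $x$;
\item[(iii)] $-\ip{\cB x'-\cB x}{y}\le\frac14\|x'-x-y\|_\Sigma^2$ for all $x,x',y$;
\item[(iv)] $\cB$ is $\Sigma'$-cocoercive for every $\Sigma'\succeq\Sigma$.
\end{itemize}
\end{fact}

\begin{proof}
Item (i) follows from $0\preceq2\Sigma\preceq\cW+3\cQ$. Item (ii) follows from (i) and Assumption \ref{a_1}-(v). For (iii), put $d=x'-x$ and $b=\cF\sqrt\Sigma x'-\cF\sqrt\Sigma x$. The left-hand side equals
\[
\ip{b}{\sqrt\Sigma(d-y)}-\ip{b}{\sqrt\Sigma d}\le\|b\|\,\|d-y\|_\Sigma-\|b\|^2\le\tfrac14\|d-y\|_\Sigma^2 .
\]
For (iv), the map $\sqrt{\Sigma'}x\mapsto\sqrt\Sigma x$ extends to a linear operator $\cU$ on $\cH$ with $\|\cU\|\le1$. Then $\cB=\sqrt{\Sigma'}\,\cU^\top\cF\,\cU\sqrt{\Sigma'}$, and $\cU^\top\cF\,\cU$ is firmly nonexpansive.
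\end{proof}

The next lemma supplies the auxiliary points used in our proofs.

\begin{lemma}\label{l_solve}
Under Assumption \ref{a_1}, $\cV\subseteq\ran(\cA+\cQ+3\cW)$ and $\cV\subseteq\ran(\cA+\cB+\cS)$.
\end{lemma}

\begin{proof}
By Fact \ref{f_1}-(iv) with $\Sigma'=2\cW$, both operators have the form $\cA+\cQ+\sqrt\cW\,\cC\sqrt\cW$, where $\cC$ is Lipschitz continuous and $\cC-\cI$ is monotone. Fix $p\in\cV$, and define
\[
\Psi f:=\sqrt\cW(\cA+\cQ)^{-1}\big(p+\sqrt\cW f\big).
\]
By Assumption \ref{a_1}-(iii) and (v), $\Psi$ is single-valued, everywhere defined and nonexpansive. Monotonicity of $\cA$ and $\cQ\succeq-\frac13\cW$ give
\[
\ip{f'-f}{\Psi f'-\Psi f}\ge-\tfrac13\|\Psi f'-\Psi f\|^2,
\]
so $\Psi^{-1}+\frac13\cI$ is monotone. By the contraction principle, $f+\frac23\Psi f=q$ is solvable for every $q$. Hence $\Psi^{-1}+\frac23\cI$ is surjective, and $\Psi^{-1}+\frac13\cI$ is maximally monotone by Minty's theorem.

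The operator $\cC-\frac13\cI$ is continuous and strongly monotone. Therefore $\Psi^{-1}+\cC$ is maximally and strongly monotone, and has a zero $w$. This means $w=\Psi(-\cC w)$. Any $z\in(\cA+\cQ)^{-1}(p-\sqrt\cW\cC w)$ then satisfies $\sqrt\cW z=w$, and hence $p\in(\cA+\cQ+\sqrt\cW\,\cC\sqrt\cW)z$.
\end{proof}

\subsection{Two inequalities for the G-FBS operator}
The first inequality is the usual one; compare \cite[Sect.~2.2]{xue}. Its proof does not depend on the sign of $\cQ$.

\begin{lemma}\label{l_energy}
Under Assumption \ref{a_1}, let $\tilde x\in\cT x$ and $\tilde x'\in\cT x'$. Set $d=x'-x$ and $\tilde d=\tilde x'-\tilde x$. Then
\[
\|\tilde d\|_\cQ^2+\|d-\tilde d\|_\cG^2\le\|d\|_\cQ^2 .
\]
\end{lemma}

\begin{proof}
By monotonicity of $\cA$ and Fact \ref{f_1}-(iii),
\begin{equation}\label{mono}
\ip{\cQ(\tilde d-d)}{\tilde d}\le-\ip{\cB x'-\cB x}{\tilde d}\le\tfrac14\|d-\tilde d\|_\Sigma^2 .
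\end{equation}
Twice the left-hand side equals $\|\tilde d\|_\cQ^2-\|d\|_\cQ^2+\|d-\tilde d\|_\cQ^2$.
\end{proof}

In our setting all three terms in Lemma \ref{l_energy} can be negative, so the lemma alone does not even give boundedness. The second inequality controls the negative directions.

\begin{theorem}[Gauge inequality]\label{t_gain}
With the assumptions and notation of Lemma \ref{l_energy},
\begin{equation}\label{gain}
\|\tilde d\|_\cW^2\le(1-\eps)\|d\|_\cW^2+2\|d\|_\cG^2 .
\end{equation}
\end{theorem}

\begin{proof}
By Lemma \ref{l_solve}, there is a point $z$ with
\begin{equation}\label{aux}
(\cQ-\cB)x'-3\cW(z-\tilde x)\in(\cA+\cQ)z .
\end{equation}
Put $y=4(z-\tilde x)$. We compare $z$ with $\tilde x'$ through the gauge, and with $\tilde x$ through monotonicity.

Since $(\cQ-\cB)x'\in(\cA+\cQ)\tilde x'$, Definition \ref{d_gauge}-(ii) gives $\|\tilde x'-z\|_\cW\le3\|z-\tilde x\|_\cW$. By the triangle inequality,
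\begin{equation}\label{g1}
\|\tilde d\|_\cW\le\|y\|_\cW .
\end{equation}
Since $(\cQ-\cB)x\in(\cA+\cQ)\tilde x$, monotonicity of $\cA$ and \eqref{aux} give
\[
\|z-\tilde x\|^2_{\cQ+3\cW}\le\ip{\cQ d-(\cB x'-\cB x)}{z-\tilde x}.
\]
Multiplying by $8$ and using Fact \ref{f_1}-(iii), we obtain
\begin{equation}\label{g2}
0\le-\tfrac32\|y\|_\cW^2-\tfrac12\|y\|_\cQ^2+2\ip{\cQ d}{y}+\tfrac12\|d-y\|_\Sigma^2 .
\end{equation}
On the other hand, \eqref{oplaw} and an expansion of the squares yield
\begin{align}
0&\le\tfrac16\|2d-y\|^2_{(1-\eps)\cW+3\cQ-2\Sigma}+\tfrac16\|d+y\|^2_{2(1-\eps)\cW-\Sigma}\notag\\
&=(1-\eps)\big(\|d\|_\cW^2+\tfrac12\|y\|_\cW^2\big)+2\|d\|_\cG^2+\tfrac12\|y\|_\cQ^2-2\ip{\cQ d}{y}-\tfrac12\|d-y\|_\Sigma^2 .\label{g3}
\end{align}
The sum of \eqref{g2} and \eqref{g3} is $(1+\frac\eps2)\|y\|_\cW^2\le(1-\eps)\|d\|_\cW^2+2\|d\|_\cG^2$. Together with \eqref{g1}, this proves \eqref{gain}.
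\end{proof}

\section{The G-FBS algorithm under indefinite setting}

\subsection{Weak convergence}
Note that $x\in\cT x$ if and only if $x\in\zer(\cA+\cB)$. The following is our main result. As in \cite{hmy_alm,hmy_admm}, the Lyapunov function is a squared metric distance plus a multiple of a squared step.

\begin{theorem}\label{t_main}
Let Assumption \ref{a_1} hold, and let $\{x^k\}$ satisfy \eqref{gfbs}. Take any $\hat x\in\zer(\cA+\cB)$, and set $D=\|x^0-\hat x\|_\cS$.
\begin{itemize}
\item[\rm(i)] {\rm[Stability]} $\|x^k-\hat x\|_\cS^2\le15D^2/\eps$ for all $k$.
\item[\rm(ii)] {\rm[Square summable steps]} $\sum_{k\ge0}\|x^{k+1}-x^k\|_\cS^2\le21D^2/\eps$.
\item[\rm(iii)] {\rm[Weak convergence in $\cV$]} There is $x^\star\in\zer(\cA+\cB)$ with $\cP x^k\weak\cP x^\star$. In particular, $\cQ x^k\weak\cQ x^\star$.
\item[\rm(iv)] {\rm[Weak convergence in $\cH$]} If $\cA$ is maximally monotone and $\cA+\cQ$ is bijective, then $x^k\weak x^\star$.
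\end{itemize}
\end{theorem}

\begin{proof}
Write $e^k=x^k-\hat x$ and $d^k=x^{k+1}-x^k$. Apply Lemma \ref{l_energy} to the pair $(\hat x,x^k)$, and Theorem \ref{t_gain} to the pairs $(x^k,x^{k+1})$ and $(\hat x,x^k)$. Since $\cG\preceq\cQ$, we get
\begin{align}
\|e^{k+1}\|_\cQ^2&\le\|e^k\|_\cQ^2-\|d^k\|_\cG^2,\label{ma}\\
\|d^{k+1}\|_\cW^2&\le(1-\eps)\|d^k\|_\cW^2+2\|d^k\|_\cG^2,\label{mb}\\
\|e^{k+1}\|_\cW^2&\le(1-\eps)\|e^k\|_\cW^2+2\|e^k\|_\cQ^2 .\label{mc}
\end{align}
By \eqref{ma} and \eqref{mb}, $V_k:=\|e^k\|_\cQ^2+\frac12\|d^k\|_\cW^2$ satisfies
\begin{equation}\label{lyap}
V_{k+1}\le V_k-\tfrac\eps2\|d^k\|_\cW^2 .
\end{equation}
It is not yet known that $V_k$ is bounded below. This will follow from \eqref{mc}.

(i) Fact \ref{f_1}-(i) and \eqref{mc} give $\|e^0\|_\cQ^2\le D^2$, $\|e^0\|_\cW^2\le\frac32D^2$ and $\|e^1\|_\cW^2\le2D^2$. Hence $\|d^0\|_\cW^2\le7D^2$ and $V_0\le5D^2$. By \eqref{lyap}, $\|e^k\|_\cQ^2\le V_k\le5D^2$. Induction in \eqref{mc} now gives $\|e^k\|_\cW^2\le10D^2/\eps$. Adding the two bounds proves (i).

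(ii) Since $V_k\ge-\frac13\|e^k\|_\cW^2$, the sequence $V_k$ is bounded below. By \eqref{lyap}, it converges to some $V_\infty$, and $\|d^k\|_\cW\to0$. Therefore
\begin{equation}\label{limit}
\|x^k-\hat x\|_\cQ^2\to V_\infty .
\end{equation}
Also $\|e^{k+1}\|_\cW^2-\|e^k\|_\cW^2\to0$, so \eqref{mc} implies $V_\infty\ge0$. Summing \eqref{lyap} and \eqref{ma}, we obtain
\[
\sum_{k\ge0}\|d^k\|_\cW^2\le10D^2/\eps,\qquad\limsup_{n\to\infty}\sum_{k<n}\|d^k\|_\cG^2\le D^2 .
\]
Now (ii) follows from $0\preceq\cS\preceq\cG+2\cW$.

(iii) We follow Opial's argument in three steps.

\emph{Step 1: $\{\cP x^k\}$ is bounded.} Given $v\in\cV$, choose $z$ with $v-\cQ z\in\cA z$. Since $-\cQ d^k-\cB x^k\in\cA x^{k+1}$, monotonicity and $-\cS\preceq\cQ\preceq\cS$ give
\begin{align*}
\ip{v}{x^{k+1}-z}&\le\ip{\cQ(z-d^k)-\cB x^k}{x^{k+1}-z}\\
&\le\|z-d^k\|_\cS\|x^{k+1}-z\|_\cS+\|\cF\sqrt\Sigma x^k\|\,\|x^{k+1}-z\|_\Sigma .
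\end{align*}
The right-hand side is bounded, by (i) and $\Sigma\preceq\frac32\cS$. Thus $\sup_k\ip{v}{x^k}<\infty$ for every $v\in\cV$, and the uniform boundedness principle applies.

\emph{Step 2: every weak cluster point $\bar x$ of $\{\cP x^k\}$ is the projection of a zero.} We have
\[
b^k:=\cB x^{k+1}-\cB x^k-\cQ d^k\in(\cA+\cB)x^{k+1}.
\]
By Fact \ref{f_1} and (ii), $b^k\in\cV$ and $b^k\to0$. By Lemma \ref{l_solve}, there is $z$ with $\cS(\bar x-z)\in(\cA+\cB)z$. Monotonicity gives
\[
\ip{\cS(\bar x-z)-b^k}{z-\cP x^{k+1}}\ge0 ,
\]
where $\cP$ may be inserted because the first argument lies in $\cV$. Along the subsequence, the limit is $-\|\bar x-z\|_\cS^2\ge0$. Hence $\cS(\bar x-z)=0$, so $z\in\zer(\cA+\cB)$ and $\cP z=\bar x$.

\emph{Step 3: the cluster point is unique.} Let $z_1,z_2$ be zeros whose projections are cluster points. By \eqref{limit} with $\hat x=z_1$ and $\hat x=z_2$, the sequence $\ip{\cP x^k}{\cQ(z_1-z_2)}$ converges. Evaluating its limit along the two subsequences gives $\|z_1-z_2\|_\cQ^2=0$. For an indefinite $\cQ$ this is not enough, but Theorem \ref{t_gain}, applied to the fixed points $z_1,z_2$, gives
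\[
\eps\|z_1-z_2\|_\cW^2\le2\|z_1-z_2\|_\cG^2\le2\|z_1-z_2\|_\cQ^2=0 .
\]
Thus $\|z_1-z_2\|_\cS=0$, i.e., $\cP z_1=\cP z_2$.

(iv) Step 1 now applies to every $v\in\cH$, so $\{x^k\}$ is bounded. Let $\bar x$ be a weak cluster point. Since $\cA+\cB$ is maximally monotone and $b^k\to0$, $\bar x$ is a zero. By (iii), $\cP\bar x=\cP x^\star$, so $(\cQ-\cB)\bar x=(\cQ-\cB)x^\star$. Hence $\bar x=\cT\bar x=\cT x^\star=x^\star$.
\end{proof}

\begin{corollary}\label{c_scalar}
Let $\cA$ be maximally monotone, $\cB$ be $\beta^{-1}$-cocoercive, $\zer(\cA+\cB)\ne\emptyset$, $\cQ\in\bbS$ and $L>0$. Every sequence generated by \eqref{gfbs} converges weakly to a zero of $\cA+\cB$ in each of the following cases.
\begin{itemize}
\item[\rm(i)] $\cQ\succeq\nu\cI$ with $\nu\in\R$, $(\cA+\cQ)^{-1}:\cH\to\cH$ is $L$-Lipschitz continuous, and $(2\beta-3\nu)L<1$.
\item[\rm(ii)] For some $\cQ_0\in\bbS_+$, $(\cA+\cQ_0)^{-1}:\cH\to\cH$ is $L$-Lipschitz continuous, and $(2\beta+4\|\cQ-\cQ_0\|)L<1$.
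\end{itemize}
\end{corollary}

\begin{proof}
(i) If $\nu L>1$, we may replace $L$ by $1/\nu$, because $\cA+\cQ$ is $\nu$-strongly monotone. So assume $\nu L\le1$. Then $\beta L<\frac12(1+3\nu L)\le2$. Hence \eqref{oplaw} holds with $\Sigma=\beta\cI$, $\cW=L^{-1}\cI$ and small $\eps$.

(ii) Let $\mu=\|\cQ-\cQ_0\|$. By the contraction principle, $\cA+\cQ$ is bijective, and its inverse has Lipschitz constant at most $L/(1-\mu L)$. Apply (i) with $\nu=-\mu$.
\end{proof}

Item (ii) says that, under the Lipschitz hypothesis of \cite{bcln}, a degenerate metric lies in the \emph{interior} of the set of self-adjoint metrics for which the PPA converges.

\subsection{Pointwise rate of asymptotic regularity}
Theorem \ref{t_main}-(ii) bounds the smallest of the first $k$ steps by $O(k^{-1/2})$. In the degenerate theory the steps are non-increasing, so the same rate holds pointwise. That argument is not available here. We instead represent a two-index recursion by a random walk, an idea used for the Krasnosel'ski\u{\i}--Mann iteration in \cite{csv}.

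\begin{theorem}\label{t_rate}
Let Assumption \ref{a_1} hold, and suppose that \eqref{oplaw} remains true with $2\Sigma$ in place of $\Sigma$ (this is automatic if $\Sigma=0$). With $D$ as in Theorem \ref{t_main} and a constant $C$ depending only on $\eps$,
\[
\|x^{k}-x^{k-1}\|_\cS\le CD\,k^{-1/4},\qquad\forall k\ge1 .
\]
\end{theorem}

\begin{proof}
Below, $C$ denotes constants depending only on $\eps$. For $k\ge1$, put
\[
u^k=x^k-x^{k-1},\qquad w_k=\|u^k\|_\cW^2,\qquad g_k=\|u^k\|^2_{\cQ-\Sigma}.
\]
Since $\cB$ is $2\Sigma$-cocoercive, Theorem \ref{t_gain} applies with $2\Sigma$. Together with $\Sigma\preceq\cW$, it gives
\begin{equation}\label{r1}
w_{k+1}\le(1-\eps)w_k+2g_k,\qquad0\le\|u^k\|_\cS^2\le g_k+2w_k .
\end{equation}
Let $\Phi(j,k)=\|x^j-x^k\|_\cQ^2$. By Theorem \ref{t_main}-(i), $\Phi(j,k)\le CD^2$ and $w_k\le CD^2$. For $j>k\ge1$, \eqref{mono} gives
\[
2\ip{\cQ(u^j-u^k)}{x^j-x^k}\le\tfrac12\|u^j-u^k\|_\Sigma^2\le\|u^j\|_\Sigma^2+\|u^k\|_\Sigma^2 .
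\]
We have $2\ip{\cQ u^j}{x^j-x^k}=\Phi(j,k)-\Phi(j-1,k)+\|u^j\|_\cQ^2$, and likewise with $j$ and $k$ exchanged. Therefore
\begin{equation}\label{r2}
\Phi(j,k)+\tfrac12(g_j+g_k)\le\tfrac12\Phi(j-1,k)+\tfrac12\Phi(j,k-1).
\end{equation}

Fix integers $t\ge1$ and $n\ge t+1$. Let a random walk $(j_s,k_s)$ start at $(n,n-1)$. At each step it lowers one of its two coordinates by $1$, each with probability $\frac12$. Stop it at the time $\theta$ when it first meets the diagonal or has made $t$ steps. Iterating \eqref{r2} gives
\[
\Phi(n,n-1)+\tfrac12\,\mathbb E\sum_{s<\theta}(g_{j_s}+g_{k_s})\le\mathbb E\,\Phi(j_\theta,k_\theta).
\]
The function $\Phi$ vanishes on the diagonal. By the reflection principle, the walk avoids the diagonal for $t$ steps with probability $2^{-t}\binom{t}{\lfloor t/2\rfloor}\le t^{-1/2}$. Since $g_n\le\Phi(n,n-1)$, we conclude that
\begin{equation}\label{r3}
\bar g_n:=\sum_{i=0}^t\omega_i\,g_{n-i}\le CD^2t^{-1/2},\qquad\forall n\ge t+1 .
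\end{equation}
Here the weights $\omega_i\ge0$ do not depend on $n$, and they satisfy $\omega_0\ge1$ and $\sum_i\omega_i\le t+1$.

Define $\bar w_n=\sum_i\omega_iw_{n-i}$. By \eqref{r1} and \eqref{r3}, $\bar w_{n+1}\le(1-\eps)\bar w_n+CD^2t^{-1/2}$ for $n\ge t+1$. Hence
\[
\bar w_n\le CD^2\big((t+1)(1-\eps)^{n-t-1}+t^{-1/2}\big).
\]
The second part of \eqref{r1} gives $\|u^n\|_\cS^2\le\sum_i\omega_i\|u^{n-i}\|_\cS^2\le\bar g_n+2\bar w_n$. For $n\ge2$, take $t=\lfloor n/2\rfloor$. The case $n=1$ follows from Theorem \ref{t_main}-(ii).
\end{proof}

\section{Sharpness of the convergence condition}

\subsection{The threshold cannot be improved}
Recall that $\nu L\le1$ is only a normalization.

\begin{proposition}\label{p_sharp}
Let $\beta\ge0$, $\nu\in\R$ and $L>0$ satisfy $\nu L\le1$ and $(2\beta-3\nu)L>1$. There are linear operators $\cA,\cB,\cQ$ on $\R^2$ that satisfy all other hypotheses of Corollary \ref{c_scalar}-(i), and for which \eqref{gfbs} has an unbounded orbit.
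\end{proposition}

\begin{proof}
Multiplying $\cA,\cB,\cQ$ by a common positive factor does not change $\cT$, so let $L=1$. Choose $a>1$ and $\nu'\in\,]\nu,a[$ with $2\beta>a+3\nu'$. Put $\ell=\sqrt{a-\nu'}$ and, for $s>0$,
\[
\cA=\begin{bmatrix}0&\ell s\\-\ell s&0\end{bmatrix},\qquad
\cB=\begin{bmatrix}\beta&0\\0&0\end{bmatrix},\qquad
\cQ=\begin{bmatrix}a&-\ell s\\-\ell s&s^2\end{bmatrix}.
\]
As $s\to\infty$, we have $(\cA+\cQ)^{-1}\to\diag(1/a,0)$ and
\[
\det(\cQ-\nu\cI)=(\nu'-\nu)s^2-\nu(a-\nu)\to+\infty .
\]
So $\|(\cA+\cQ)^{-1}\|\le1$ and $\cQ\succeq\nu\cI$ for large $s$. Finally,
\[
\det(\cI+\cT)=\frac{\det(\cA+2\cQ-\cB)}{\det(\cA+\cQ)}=\frac{a+3\nu'-2\beta}{a}<0 ,
\]
so $\cT$ has a real eigenvalue below $-1$.
\end{proof}

\begin{remark}
For $\beta=0$, this is a rescaling of the bilinear example in \cite{hmxy,yli_yan}. The same matrices show that $\eps=0$ cannot be allowed in \eqref{oplaw}. Take $a=s=1$, $\ell^2=\frac43$ and $\cB=\Sigma=0$. Then $\cW=\diag(1,0)$ is a gauge and $\cW+3\cQ\succeq0$, but $-1$ is an eigenvalue of $\cT$.
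\end{remark}

\subsection{A converse for individual operators}
Proposition \ref{p_sharp} concerns the worst case. We now show that $1/L$ is the correct scale for each fixed pair $(\cA,\cQ)$. Let $\beta^\star(\cA,\cQ)$ be the supremum of all $\beta\ge0$ with the following property: for every $\beta^{-1}$-cocoercive $\cB$ with $\zer(\cA+\cB)\ne\emptyset$, all orbits of \eqref{gfbs} converge.

\begin{theorem}\label{t_converse}
Let $\cH=\R^n$, $\cA$ be maximally monotone, and $\cQ\in\bbS_+$. Suppose that $\cR=(\cA+\cQ)^{-1}:\cH\to\cH$ is locally Lipschitz continuous, and let $L\in\,]0,+\infty]$ be its best global Lipschitz constant. Then
\[
\frac1{2L}\le\beta^\star(\cA,\cQ)\le\frac4L .
\]
More precisely, if $\beta>4/L$, there is a strongly monotone, $\beta^{-1}$-cocoercive $\cB$ for which \eqref{gfbs} has a non-constant periodic orbit.
\end{theorem}

The conformal mapping in Step 2 below is borrowed from the gain margin problem of robust control \cite{tannenbaum}. Cycles obtained by interpolation are used as counterexamples in \cite{gdt}.

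\begin{proof}
The lower bound follows from Corollary \ref{c_scalar}-(i) with $\nu=0$. Let $\beta>4/L$.

\emph{Step 1: linearization.} By Rademacher's theorem, $\cR$ has a derivative $R$ at some point $\bar p$ with $\beta\|R\|>4$. Monotonicity of $\cA$ gives
\begin{equation}\label{lin}
\ip{h}{Rh}\ge\|Rh\|_\cQ^2,\qquad\forall h\in\cH .
\end{equation}
Hence the linear relation $\cA_0=R^{-1}-\cQ$ is monotone. It is maximal, since its graph has dimension $n$. For a real matrix $N$ with $\|N\|<1$, set
\[
B_N=\tfrac\beta2(\cI+N),\qquad T_N=R(\cQ-B_N).
\]
This family contains $B_N=c\cI$ for small $c>0$. By Corollary \ref{c_scalar}-(i) applied to $\cA_0$, all orbits of that $T_N$ converge to $0$, the only zero of $\cA_0+c\cI$. So its spectral radius is less than $1$.

\emph{Step 2: some $T_N$ has an eigenvalue on the unit circle.} Suppose not. By continuity, every $T_N$ with $\|N\|<1$ then has spectral radius less than $1$. Take real unit vectors $u,v$ with $v^\top Ru=\|R\|$. The function
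\[
\varphi(z)=\tfrac\beta2\,z\,v^\top(\cI-zT_0)^{-1}Ru
\]
is holomorphic on the open unit disc, with $\varphi(0)=0$ and $\varphi'(0)=\frac\beta2\|R\|>2$. For $N=s\,uv^\top$ with $s\in\,]-1,1[$,
\[
0\ne\det(\cI-zT_N)=\det(\cI-zT_0)\,\big(1+s\varphi(z)\big).
\]
So $\varphi$ omits all real values of modulus greater than $1$. Being an open map, it also omits $\pm1$. The map $z\mapsto2z/(1+z^2)$ is a conformal bijection from the disc onto $\mathbb C\setminus\{t\in\R:|t|\ge1\}$. The Schwarz lemma therefore gives $|\varphi'(0)|\le2$, a contradiction.

\emph{Step 3: a linear cycle.} Let $T_N$ have an eigenvalue $\zeta$ with $|\zeta|=1$. If $T_N\xi=\xi$, then \eqref{lin} with $h=(\cQ-B_N)\xi$ gives $\ip{B_N\xi}{\xi}\le0$, so $\xi=0$. Thus $\zeta\ne1$. If $\zeta=-1$, then $T_N$ has an orbit of period $2$.

Otherwise, $T_N$ is conjugate to a rotation on an invariant plane $\Pi\subseteq\ran R$. Choose a linear map $T':\Pi\to\Pi$, close to $T_N|_\Pi$, that is conjugate to a non-trivial rotation of finite order. Replace $B_N$ by $B_N-R^\dagger(T'-T_N)P_\Pi$, where $R^\dagger$ is the pseudo-inverse and $P_\Pi$ is the orthogonal projection onto $\Pi$. If $T'$ is close enough, we still have $\|N\|<1$, and the new $T_N$ equals $T'$ on $\Pi$.

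In both cases there are $m\ge2$ distinct points $\xi^k$, indexed modulo $m$, with $\xi^{k+1}=T_N\xi^k$ and $\|N\|<1$.

\emph{Step 4: a cycle for $\cA$.} For small $t>0$, define
\[
p^{k+1}=\bar p+t(\cQ-B_N)\xi^k,\qquad x^k=\cR p^k,\qquad b^k=\cQ x^k-p^{k+1}.
\]
Then $x^k=\cR\bar p+t\xi^k+o(t)$ and $\frac2\beta b^k-x^k=c_0+tN\xi^k+o(t)$, with $c_0$ independent of $k$. Fix $\rho\in\,]\|N\|,1[$. For small $t$, the points $x^k$ are distinct, and the map $x^k\mapsto\frac2\beta b^k-x^k$ is $\rho$-Lipschitz continuous. By Kirszbraun's theorem, it extends to a $\rho$-Lipschitz map $\mathcal N$ on $\cH$.

The operator $\cB=\frac\beta2(\cI+\mathcal N)$ is $\beta^{-1}$-cocoercive and strongly monotone, so $\cA+\cB$ has a zero. Since $\cB x^k=b^k$, we have $\cT x^k=\cR p^{k+1}=x^{k+1}$.
\end{proof}

By Proposition \ref{p_sharp} with $\nu=0$, the constant $\frac12$ in Theorem \ref{t_converse} is optimal. Gradient descent ($\cA=0$, $\cQ=\cI$) shows that $4$ cannot be replaced by a number below $2$.

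\section{Applications to operator splitting algorithms}

\subsection{Sequential splitting schemes}
In a splitting algorithm, the backward step is typically computed block by block, with one resolvent for each block. We show that this structure provides a gauge, whatever the coupling between the blocks.

Let $\cH=\cH_0\times\cH_1\times\dots\times\cH_m$. The block $\cH_0$, which may be trivial, holds multipliers or other auxiliary variables. For $1\le i\le m$, let $\Lambda_i\in\bbS_{++}$ act on $\cH_i$, and let $\beta_i,\delta_i\ge0$.

\begin{assumption}\label{a_2}
\leavevmode
\begin{itemize}
\item[(i)] $\cA$ is maximally monotone, $\cQ_0\in\bbS_+$, and $\cA+\cQ_0$ is bijective.
\item[(ii)] For $1\le i\le m$, the $i$-th component of $\cR=(\cA+\cQ_0)^{-1}$ has the form
\[
\cR_ip=(A_i+\Lambda_i)^{-1}\big(p_i+\chi_i(p_0,\dots,p_{i-1})\big),
\]
where $A_i$ is maximally monotone and $\chi_i$ is an arbitrary map.
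\item[(iii)] $\cQ=\cQ_0-\diag(0,\delta_1\Lambda_1,\dots,\delta_m\Lambda_m)$.
\item[(iv)] $\cB$ is $\Sigma$-cocoercive with $\Sigma=\diag(0,\beta_1\Lambda_1,\dots,\beta_m\Lambda_m)$, and $\zer(\cA+\cB)\ne\emptyset$.
\end{itemize}
\end{assumption}

Here $\cQ_0$ is the standard, possibly degenerate, metric of the scheme. Item (iii) multiplies the $i$-th step size by $1/(1-\delta_i)$. The operator $\cB$ may couple all of the blocks $1,\dots,m$.

\begin{theorem}\label{t_seq}
Under Assumption \ref{a_2}, suppose that
\begin{equation}\label{arctan}
\sum_{i=1}^m\arctan(2\beta_i+4\delta_i)<\frac\pi4 .
\end{equation}
Then $\cA+\cQ$ is bijective, and every sequence generated by \eqref{gfbs} converges weakly to a zero of $\cA+\cB$.
\end{theorem}

\begin{proof}
After the change of variables $x_i\mapsto\sqrt{\Lambda_i}\,x_i$, we may assume $\Lambda_i=I$. Choose $w_i>2\beta_i+4\delta_i$ such that the angles $\theta_i=\arctan w_i$ have sum at most $\pi/4$. All sums below run over $1\le i\le m$.

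\emph{Step 1: $\cR_i$ is $2$-Lipschitz continuous in $p_j$ for $1\le j<i$.} By Assumption \ref{a_2}-(ii), each $\cR_i$ is nonexpansive in $p_i$ and independent of later blocks. Let $p'$ be obtained from $p$ by adding $f$ to block $j$, and put $d=\cR_ip'-\cR_ip$. Let $p''$ be obtained from $p'$ by subtracting $d/2$ from block $i$. Since $\cQ_0\succeq0$, $\cR$ is monotone. Therefore
\[
0\le\ip{f}{\cR_jp''-\cR_jp}-\tfrac12\ip{d}{\cR_ip''-\cR_ip}\le\|f\|^2-\tfrac12\|d\|^2+\tfrac14\|d\|^2 ,
\]
which gives $\|d\|\le2\|f\|$.

\emph{Step 2: a gauge for $\cQ_0$.} Let $p'_0=p_0$, $\eta=p'-p$ and $\xi=\cR p'-\cR p$. We claim that
\begin{equation}\label{s1}
\sum_iw_i\|\xi_i\|^2\le\sum_iw_i^{-1}\|\eta_i\|^2 .
\end{equation}
Set $s_0=0$ and $s_i=\|\eta_1\|+\dots+\|\eta_i\|$. By Step 1, $\|\xi_i\|\le s_{i-1}+s_i$. Put $t_0=0$ and $t_i=2(\theta_1+\dots+\theta_i)$. Let $\psi$ be the continuous function on $[0,t_m]$ with $\psi(t_i)=s_i$ and $\psi''+\psi=0$ between the nodes. Integration by parts gives
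\[
2\int_{t_{i-1}}^{t_i}(\psi'^2-\psi^2)=\frac{2(s_{i-1}^2+s_i^2)\cos2\theta_i-4s_{i-1}s_i}{\sin2\theta_i}
=\frac{(s_i-s_{i-1})^2}{w_i}-w_i(s_i+s_{i-1})^2 .
\]
Since $\psi(0)=0$ and $t_m\le\pi/2$, Wirtinger's inequality gives $\int_0^{t_m}\psi^2\le\int_0^{t_m}\psi'^2$. Summing over $i$ proves \eqref{s1}.

\emph{Step 3: a gauge for $\cQ$.} Let $E=\cQ_0-\cQ$. The inclusion $q\in(\cA+\cQ)x$ is equivalent to $x=\cR(q+Ex)$, and the right-hand side does not depend on $x_0$. By \eqref{s1} and $\delta_i<w_i/4$, it defines a contraction of $(x_1,\dots,x_m)$ in the norm $(\sum_iw_i\|x_i\|^2)^{1/2}$. Hence $\cA+\cQ$ is bijective.

Now let $q\in(\cA+\cQ)x$ and $q'\in(\cA+\cQ)x'$ with $q'_0=q_0$. Then \eqref{s1} holds for $\xi=x'-x$ and $\eta_i=q'_i-q_i+\delta_i\xi_i$. Put $\tilde w_i=w_i-\delta_i>0$ and $h_i=\eta_i-w_i\xi_i$, so that $q'_i-q_i=\tilde w_i\xi_i+h_i$. Since $\tilde w_i\le w_i$,
\[
\frac{\|q'_i-q_i\|^2}{\tilde w_i}-\tilde w_i\|\xi_i\|^2=2\ip{\xi_i}{h_i}+\frac{\|h_i\|^2}{\tilde w_i}
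\ge2\ip{\xi_i}{h_i}+\frac{\|h_i\|^2}{w_i}=\frac{\|\eta_i\|^2}{w_i}-w_i\|\xi_i\|^2 .
\]
Summing over $i$ shows that $\cW=\diag(0,\tilde w_1I,\dots,\tilde w_mI)$ is a gauge of $(\cA,\cQ)$.

Finally, $\cQ\succeq-E$ and $\tilde w_i>2\beta_i+3\delta_i$, so \eqref{oplaw} holds for small $\eps$. Theorem \ref{t_main}-(iv) completes the proof.
\end{proof}

\begin{remark}
(i) If only one block is modified, \eqref{arctan} reads $2\beta_i+4\delta_i<1$. For $\cB=0$, this says that \emph{the step size of any one block of any such scheme can be multiplied by any factor in $[1,\frac43[$}. The matrices in Proposition \ref{p_sharp} show that $\frac43$ is optimal.

(ii) For $\delta_i=0$ and $\beta_i=\beta$, condition \eqref{arctan} allows $\beta=\pi/(8m)$. The order $1/m$ is optimal. Indeed, on $\R^m$ let $F$ have all entries below the diagonal equal to $1$ and all others equal to $0$. Take $\cA=F-F^\top$ and $\cQ_0=I+F+F^\top\succeq0$. Then $\cR=(I+2F)^{-1}$ has unit diagonal and entries $2(-1)^{i-j}$ below it. Testing on the vector of alternating signs gives $\|\cR\|\ge m$. By Theorem \ref{t_converse}, cycles occur for every $\beta>4/m$.
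\end{remark}

\subsection{The ADMM/DRS algorithms}

\begin{example}[ADMM with a coupled objective]
Consider
\[
\min_{u=(u_1,u_2)}f_1(u_1)+f_2(u_2)+h(u)\qquad\text{s.t.}\quad K_1u_1+K_2u_2=c .
\]
Here $f_1,f_2$ are proper, lower semi-continuous and convex, $K_1,K_2$ are bounded and linear, and $h$ is convex and differentiable. For $\tau>0$, let
\[
\mathcal L(u_1,u_2,s)=f_1(u_1)+f_2(u_2)+\ip{s}{K_1u_1+K_2u_2-c}+\tfrac\tau2\|K_1u_1+K_2u_2-c\|^2 .
\]
Choose $\Lambda_i\in\bbS_{++}$ with $\Lambda_i\succeq\tau K_i^\top K_i$, and set $P_i=(1-\delta_i)\Lambda_i-\tau K_i^\top K_i$. Both proximal terms may be indefinite. With the multiplier update listed between the two primal updates, the algorithm reads
\begin{equation}\label{admm}
\left\lfloor\begin{array}{l}
u_1^{k+1}=\arg\min_{u_1}\ \mathcal L(u_1,u_2^k,s^k)+\ip{\nabla_1h(u^k)}{u_1}+\frac12\|u_1-u_1^k\|_{P_1}^2,\\[2pt]
s^{k+1}=s^k+\tau(K_1u_1^{k+1}+K_2u_2^k-c),\\[2pt]
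u_2^{k+1}=\arg\min_{u_2}\ \mathcal L(u_1^{k+1},u_2,s^{k+1})+\ip{\nabla_2h(u^k)}{u_2}+\frac12\|u_2-u_2^k\|_{P_2}^2 .
\end{array}\right.
\end{equation}
It is \eqref{gfbs} with $x=(s,u_1,u_2)$, $\cB x=(0,\nabla h(u))$, and
\[
\cA x=\begin{bmatrix}c-K_1u_1-K_2u_2\\ \partial f_1(u_1)+K_1^\top s\\ \partial f_2(u_2)+K_2^\top s\end{bmatrix},\qquad
\cQ=\begin{bmatrix}\frac1\tau I&0&K_2\\0&P_1&0\\K_2^\top&0&P_2+\tau K_2^\top K_2\end{bmatrix}.
\]
\end{example}

\begin{proposition}\label{p_admm}
Suppose that a Karush--Kuhn--Tucker point exists, and that $\nabla h$ is $\diag(\beta_1\Lambda_1,\beta_2\Lambda_2)$-cocoercive. If
\[
(1+2\beta_1+4\delta_1)(1+2\beta_2+4\delta_2)<2 ,
\]
then the iterates of \eqref{admm} converge weakly to such a point.
\end{proposition}

\begin{proof}
Let $\cQ_0$ be the metric for $\delta_1=\delta_2=0$. Then
\[
\|x\|_{\cQ_0}^2=\tfrac1\tau\|s+\tau K_2u_2\|^2+\sum_i\|u_i\|^2_{\Lambda_i-\tau K_i^\top K_i}\ge0 .
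\]
The inclusion $p\in(\cA+\cQ_0)x$ has the unique solution
\begin{gather*}
u_1=(\partial f_1+\Lambda_1)^{-1}\big(p_1-\tau K_1^\top(p_0-c)\big),\qquad s=\tau(p_0-c+K_1u_1),\\
u_2=(\partial f_2+\Lambda_2)^{-1}(p_2-2K_2^\top s).
\end{gather*}
So Assumption \ref{a_2} holds. For $a_1,a_2\ge0$, the inequality $\arctan a_1+\arctan a_2<\pi/4$ is equivalent to $(1+a_1)(1+a_2)<2$. Apply Theorem \ref{t_seq}.
\end{proof}

For $h=0$ and $\delta_2=0$, we recover the factor $3/4$ of \cite{hmy_admm}. Proposition \ref{p_admm} also covers the case $P_1=P_2=0$, where the metric is degenerate and $\nabla h$ acts on its kernel. If $\nabla h$ is $\beta$-Lipschitz continuous and $K_i^\top K_i\succeq\lambda I$ with $\lambda>0$, this scheme converges for every $\tau>2(1+\sqrt2)\beta/\lambda$.

\begin{example}[Graph DRS with forward steps]
Consider $0\in\sum_{i=1}^m(A_i+B_i)u$, where $A_i$ is maximally monotone and $B_i$ is $\ell_i^{-1}$-cocoercive. Take a connected graph on $m\ge2$ nodes, with degrees $d_i$ and Laplacian $ZZ^\top$. Write its adjacency matrix as $F+F^\top$, with $F$ strictly lower triangular. Following the graph DRS of \cite{bcn}, set $x=(v,u_1,\dots,u_m)$ and
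\[
\cA=\begin{bmatrix}0&Z^\top\\-Z&\diag(A_i)+F^\top-F\end{bmatrix},\qquad
\cQ=\begin{bmatrix}I&Z^\top\\Z&ZZ^\top\end{bmatrix}\succeq0 .
\]
Let $\cB x=(0,B_1u_1,\dots,B_mu_m)$. At a zero of $\cA+\cB$, all $u_i$ equal one solution of the inclusion, and every solution arises in this way. The condition $\ran\cB\subseteq\ran\cQ$ fails unless $\cB=0$.

The second block row of $\cA+\cQ$ is $[\,0,\ \diag(A_i+d_iI)-2F\,]$, and the first is $[\,I,\ 2Z^\top]$. So Assumption \ref{a_2} holds with $\cQ_0=\cQ$, $\Lambda_i=d_iI$ and $\beta_i=\ell_i/d_i$, provided that a solution exists. By Theorem \ref{t_seq}, \eqref{gfbs} converges weakly if $\sum_i\arctan(2\ell_i/d_i)<\pi/4$.
\end{example}

\subsection{The primal-dual algorithms}

\begin{example}[Chambolle--Pock and Condat--V\~u algorithms \cite{cp,condat,vu}]
Let $A_1,A_2$ be maximally monotone, $K$ be bounded and linear, and $B_1$ be $\beta^{-1}$-cocoercive. The iteration
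\[
\left\lfloor\begin{array}{l}
u^{k+1}=(I+\tau A_1)^{-1}\big(u^k-\tau B_1u^k-\tau K^\top s^k\big),\\[2pt]
s^{k+1}=(I+\sigma A_2^{-1})^{-1}\big(s^k+\sigma K(2u^{k+1}-u^k)\big)
\end{array}\right.
\]
is \eqref{gfbs} with
\[
\cA=\begin{bmatrix}A_1&K^\top\\-K&A_2^{-1}\end{bmatrix},\qquad
\cB=\begin{bmatrix}B_1&0\\0&0\end{bmatrix},\qquad
\cQ=\begin{bmatrix}\frac1\tau I&-K^\top\\-K&\frac1\sigma I\end{bmatrix}.
\]
The operator $\cA+\cQ$ is lower triangular and bijective. The first component of its inverse is $(A_1+\frac1\tau I)^{-1}p_1$, so $\cW=\diag(\frac1\tau I,0)$ is a gauge. Moreover, we may take $\Sigma=\diag(\beta I,0)$, and $\cQ\succeq\diag((\frac1\tau-\sigma\|K\|^2)I,0)$. If $\cA+\cB$ has a zero, Theorem \ref{t_main}-(iv) gives weak convergence for
\[
3\tau\sigma\|K\|^2+2\tau\beta<4 .
\]
For $\beta=0$, this is the bound $4/3$ of \cite{hmxy,yli_yan,bug}. For consensus constraints, it is the step size bound of \cite{zli_yan} for PG-EXTRA.
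\end{example}

\subsection{Short summary}
In each example, the gauge comes from the order in which the blocks are updated, and no Lyapunov function has to be designed for the particular algorithm. The recurring constant also has a simple origin. If a block has weight $c\Lambda$ in place of $\Lambda$, then $\cW=c\Lambda$ is a gauge and $\cQ\succeq-(1-c)\Lambda$ on that block. Hence $\cW+3\cQ\succeq(4c-3)\Lambda$, which is positive for $c>3/4$.

\section{Conclusions}
The G-FBS algorithm converges for definite, degenerate and indefinite metrics under the single sharp condition $(2\beta-3\nu)L<1$. Positivity of the metric is one way of controlling the backward step, and corresponds to the particular gauge $\cW=\cQ$. Other gauges remove the range condition on the forward operator and account for the enlarged step sizes of primal-dual methods.

Some questions are left open. We do not know whether the exponent $1/4$ in Theorem \ref{t_rate} is optimal, or whether that rate holds in the whole region \eqref{oplaw} when $\cB\ne0$. The best upper constant in Theorem \ref{t_converse} lies between $2$ and $4$. We have also not treated the relaxation operators of \cite{xue}, or nonlinear metrics.

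\end{document}
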